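# The Price of Continuous Control in Optimal Station Keeping of a Directionally Unstable Marine Craft

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-cost station keeping is studied for a fully actuated planar marine craft that has cross-flow drag and is directionally unstable at high speed, both ahead and astern. Let $L$ be the radius of the set of initial states, let $\epsilon$ be the quadratic surge drag coefficient, and let $\Lambda=\min\{L,1/\epsilon\}\ge3$. The smallest worst-case ratio to the optimal cost that a continuous controller can achieve is shown to be of order $\Lambda/\log\Lambda$, with constants independent of $L$ and $\epsilon$. The lower bound allows memory, time variation, and exact knowledge of the model. When $\epsilon=0$, no continuous controller is within any constant factor of optimal on the whole state space, although a smooth feedback stabilizes the craft globally. A controller with two bits of hysteresis is within a constant factor everywhere. For large $\Lambda$, every continuous policy differs from the optimal policy by at least a multiple of $\Lambda$. Moreover, no smooth nonnegative critic that vanishes at the station improves on the worst-case relative Bellman error of the zero critic by more than $O(\log\Lambda/\Lambda)$.

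## I. Introduction

A marine craft that holds a station must trade position accuracy against thrust, and the trade is commonly expressed by a quadratic cost. Adaptive dynamic programming (ADP) seeks a nearly optimal policy by fitting a neural network to the Hamilton-Jacobi-Bellman (HJB) equation [1], [2]. Walters et al. [3] applied ADP to a fully actuated craft in a current. They remove the current by feedforward, assume that the value function of the remaining model is continuously differentiable, and prove under rank and gain conditions that the state and the policy error are uniformly ultimately bounded. It is natural to ask whether a richer network or a better learning law could turn this into a guarantee of nearly optimal cost.

Value functions of smooth problems need not be smooth. Han and Yang [4] prove this for pendulum swing-up using its symmetry. Kunisch and Vásquez-Varas [5] give an unconstrained example, and they show that smooth feedback can nevertheless approach the optimal cost in $L^p$, $p<\infty$, under semiconcavity and Lyapunov-type hypotheses. Rosier and Sontag [6] separate smooth from nonsmooth storage functions. These results do not determine how much cost a continuous controller must lose in the worst case.

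Topological obstructions to continuous stabilization are also well studied [7], [8]. They extend to Filippov solutions [9], they have been refined into bounds on feedback gain [10], and they can be overcome by hysteresis [11], [12]. They do not apply to the planar model of [3], which is fully actuated, has state space $\mathbb R^6$, and is globally stabilized by a proportional-derivative law.

This paper shows that continuity can still cost that model an unbounded factor, and it determines the order of the factor. The cause is the Munk moment. A directionally unstable craft that passes its station at a high speed $U$ can stop at cost $O(U\log U)$ by letting the flow swing it broadside. It must choose between port and starboard, and reversing the choice by thrust is expensive. A continuous controller therefore has an initial state from which it pays at least a multiple of $U^2$, as long as $\epsilon U\le1$.

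A matching upper bound over all initial states shows that the price of continuity is of order $\Lambda/\log\Lambda$ (Theorem 3). Two bits of hysteresis reduce it to a constant (Theorem 1). The consequences for ADP hold for networks of any size (Corollary 1). The connectedness step is a shooting argument in the manner of Ważewski [13], and the use of hysteresis follows [11], [12]. The quantitative bounds appear to be new.

## II. Vehicle Model

After feedforward compensation of the current, the planar residual model of [3] has the form
$$\dot\eta=J_E(\eta)\nu,\qquad M\dot\nu+\mathcal C(\nu)\nu+D\nu+d(\nu)=\tau. \tag{1}$$
Here $\eta=[x,y,\psi]^T\in\mathbb R^3$ is the pose, $\nu=[u,v,r]^T$ is the body-fixed velocity, $J_E$ is the rotation by $\psi$ about the vertical axis, and $\tau\in\mathbb R^3$ is the residual input. In still water, $\tau$ is the applied force and moment. The state is $\zeta=[\eta^T,\nu^T]^T$, and $w=[v,r]^T$ is the lateral velocity.

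Choose units in which the surge mass, including added mass, equals one. For a port-starboard symmetric hull, the standard maneuvering terms [14] are
$$M=\begin{bmatrix}1&0\\0&\bar M\end{bmatrix},\qquad \bar M=\begin{bmatrix}m_{22}&m_{23}\\m_{23}&m_{33}\end{bmatrix},\qquad N=\begin{bmatrix}0&1\\m_{22}-1&m_{23}\end{bmatrix},$$
$$\mathcal C(\nu)\nu=\begin{bmatrix}-(m_{22}v+m_{23}r)r\\ uNw\end{bmatrix},\qquad d(\nu)=\begin{bmatrix}\epsilon|u|u\\ |u|Hw+h(w)\end{bmatrix}.$$
The constant matrices $D$ and $H$ model linear damping and hull lift, and $h$ models cross-flow drag. Note that $\nu^T\mathcal C(\nu)\nu=0$.

**Assumption 1.** The matrix $M$ is positive definite, $0\le\epsilon\le1/3$, and $w^THw\ge0$ for all $w$. The map $h$ is locally Lipschitz, $h(\alpha w)=\alpha^2h(w)$ for $\alpha\ge0$, and $w^Th(w)>0$ for $w\ne0$.

**Assumption 2.** The craft is directionally unstable ahead and astern, in the sense that $\det(H+N)<0$ and $\det(H-N)<0$.

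*Remark 1.* When $H=0$, Assumption 2 says that $m_{22}>1$, that is, the added mass is larger in sway than in surge. One admissible craft has $M=\mathrm{diag}(1,2,1)$, $D=I$, $H=0$, and $h(w)=[|v|v,\ |r|r]^T$. A craft whose fins stabilize fast straight motion is excluded.

Both assumptions are in force throughout. The symbols $c$ and $C$ denote positive constants that may change from line to line. These and all other constants depend only on $M,D,H,h$ and the cost weights. They do not depend on $\epsilon$, the controller, or the initial state. Differential inequalities hold almost everywhere in time.

The Euclidean norm is $\|\cdot\|$. Velocities and accelerations are measured by $|\nu|=(\nu^TM\nu)^{1/2}$ and $|w|=(w^T\bar Mw)^{1/2}$, so that $|\nu|^2=u^2+|w|^2$. With $a=M^{-1}(\tau-D\nu)$, the velocity equation becomes
$$\dot\nu=f(\nu)+a,\qquad f(\nu)\triangleq-M^{-1}\big(\mathcal C(\nu)\nu+d(\nu)\big).$$
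The map $f$ is positively homogeneous of degree two, and
$$|f(\nu)-f(\nu')|\le C(|\nu|+|\nu'|)\,|\nu-\nu'|. \tag{2}$$
For $\nu\neq0$, Assumption 1 gives
$$\frac{d}{dt}|\nu|=-\Delta+\frac{\nu^TMa}{|\nu|},\qquad \Delta\triangleq\frac{\nu^Td(\nu)}{|\nu|}\ge c\left(\frac{|w|^3}{|\nu|}+\epsilon|\nu|^2\right). \tag{3}$$

By Assumption 2, each matrix $-\bar M^{-1}(H\pm N)$ has real eigenvalues $\lambda_\pm>0>-\mu_\pm$. Let $z_\pm$ and $s_\pm$ be the corresponding eigencoordinates of $w$, regarded as linear functions of $\nu$. Then $c|w|^2\le z_\pm^2+s_\pm^2\le C|w|^2$. While $\pm u\ge0$, with the subscript $\pm$ omitted,
$$\begin{aligned}\dot z&=\lambda|u|z+z(a)+O(|w|^2),\\ \dot s&=-\mu|u|s+s(a)+O(|w|^2),\\ |\dot u|&\le C|w|^2+\epsilon u^2+|a|.\end{aligned}\tag{4}$$
Let $u_\pm=\max\{\pm u,0\}$ and $e_1=[1,0,0]^T$. Let $e_\pm$ be the velocity with $u=0$, $z_\pm=1$, and $s_\pm=0$.

## III. Problem Formulation

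### A. Optimal Regulation Problem

A *trajectory* is a solution of (1) with a locally square-integrable input. By (3), it exists for all time. For symmetric positive definite $Q$ and $R$, define
$$\ell(\zeta,\tau)=\zeta^TQ\zeta+\tau^TR\tau,\qquad J_T=\int_0^T\ell\,dt,\qquad V(\zeta_0)=\inf J_\infty,$$
where the infimum is over trajectories from $\zeta_0=[\eta_0^T,\nu_0^T]^T$. Since $(\zeta,\tau)\mapsto(\zeta,a)$ is linear and invertible,
$$cI_T\le J_T\le CI_T,\qquad I_T\triangleq\int_0^T\big(\|\eta\|^2+|\nu|^2+|a|^2\big)dt. \tag{5}$$
Integrating the derivative of $\|\eta\|^2+|\nu|^2$ and using (3) gives
$$\|\zeta(t)\|^2\le C\big(\|\zeta_0\|^2+J_t\big). \tag{6}$$

### B. Controller Classes

A *controller* $\mathcal K$ assigns a trajectory to each initial state. The cost $J_\infty$ of that trajectory is denoted by $J_{\mathcal K}(\zeta_0)$. The controller is *continuous* if the map $\zeta_0\mapsto\zeta(\cdot)$ is continuous into $C([0,T];\mathbb R^6)$ for every $T$. This class contains every locally Lipschitz dynamic feedback that is initialized continuously and has no finite escape time.

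Update laws often contain switches, so a second class is useful. A *Filippov controller* has the form
$$(\tau,\dot\xi)\in\mathcal F(\zeta,\xi),\qquad \xi(0)=\xi_0(\zeta_0),$$
where $\xi$ is finite dimensional and may include time, $\xi_0$ is continuous, and $\mathcal F$ is upper semicontinuous with nonempty compact convex values. Its cost $J_{\mathcal K}(\zeta_0)$ is the supremum over all solutions, and is infinite if a solution escapes in finite time. The Filippov regularization of any measurable, locally bounded dynamic feedback has this form. For the scheme in [3], $\xi$ collects the network weights, the adaptation gain, and the identifier states.

For $3\le L\le\infty$, the *price of continuity* is
$$\Pi(L)\triangleq\inf_{\mathcal K\text{ continuous}}\ \sup_{0<\|\zeta_0\|\le L}\frac{J_{\mathcal K}(\zeta_0)}{V(\zeta_0)}.$$
Set $\Lambda=\min\{L,1/\epsilon\}$. When $\Lambda=\infty$, the expression $\Lambda/\log\Lambda$ is read as $\infty$.

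### C. Unavoidable Cost

The cost of correcting a pose error is measured by
$$\Phi(\eta)\triangleq\|\eta\|^2+|\psi|^{5/2}+\sqrt\epsilon\,\|\eta\|^{5/2}.$$

**Lemma 1.** Along every trajectory and for all $t_0,t_1\in[0,T]$,
$$\Phi(\eta(t_1))\le C\big(\Phi(\eta(t_0))+I_T\big). \tag{7}$$
Moreover,
$$I_\infty\ge c\big(\Phi(\eta_0)+\min\{|\nu_0|,|\nu_0|^2\}\big). \tag{8}$$

*Proof.* The function $P(\nu)=\sum_\pm u_\pm^2(z_\pm^2-s_\pm^2)$ is continuously differentiable and positively homogeneous of degree four. By (3), (4), and the inequality $|u|^3\ge|\nu|^3-3|\nu|^2|w|$,
$$\nabla P\,f\ge c|u|^3|w|^2-C\big(|\nu|^2|w|^3+\epsilon|\nu|^5\big)\ge|\nu|^3\big(c|w|^2-C\Delta\big).$$
Let $W=k_W|\nu|-P/|\nu|^3$, with $W(0)=0$. This function is Lipschitz, and $\nabla W f\le-c|w|^2-(k_W-C)\Delta$. For a sufficiently large constant $k_W$,
$$c|\nu|\le W\le C|\nu|,\qquad \dot W\le-c\big(|w|^2+\epsilon|\nu|^2\big)+C|a|. \tag{9}$$

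Write $E=I_T$. The quadratic term in (7) is bounded by integrating $\big|\frac{d}{dt}\|\eta\|^2\big|\le C(\|\eta\|^2+|\nu|^2)$. For the other two terms, let $(p,\gamma)$ be either $(|\psi|,1)$ or $(\|\eta\|,\epsilon)$. In both cases,
$$p\le\|\eta\|,\qquad |\dot p|\le C|\nu|,\qquad \gamma\dot p^2\le C\big(|w|^2+\epsilon|\nu|^2\big).$$
Let $\rho=p(t_1)$. It suffices to show that $\sqrt\gamma\,\rho^{5/2}\le CE$ when $\rho>2p(t_0)$.

In that case there is an interval $\mathcal I\subset[0,T]$ on which $p\ge\rho/2$ and $\int_{\mathcal I}|\dot p|\ge\rho/2$. Hence
$$|\mathcal I|\le4E/\rho^2,\qquad \int_{\mathcal I}|a|\le2E/\rho.$$
For any $A>0$, the times at which $W\ge A$ contribute at most $CE/A$ to $\int|\dot p|$. Choose $A$ to be a constant multiple of $E/\rho$ for which this contribution is at most $\rho/4$. Then $\mathcal I'=\mathcal I\cap\{W<A\}$ satisfies $\int_{\mathcal I'}|\dot p|\ge\rho/4$.

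Integrating the derivative of $\min\{W,A\}$ over $\mathcal I$ and using (9) gives $\int_{\mathcal I'}\gamma\dot p^2\le CE/\rho$. By the Cauchy-Schwarz inequality,
$$\gamma\rho^2/16\le|\mathcal I|\int_{\mathcal I'}\gamma\dot p^2\le CE^2/\rho^3.$$
This proves (7).

If $I_\infty<\infty$, then $\zeta(t_j)\to0$ along some sequence of times, and (7) gives $\Phi(\eta_0)\le CI_\infty$. Finally, let $G(A)=\int_0^A\min\{\alpha,1\}\,d\alpha$, so that $G(A)\ge\frac12\min\{A,A^2\}$. By (2), $\big|\frac{d}{dt}G(|\nu|)\big|\le C(|\nu|^2+|a|^2)$. Integrating up to $t_j$ completes the proof of (8). ∎

## IV. Approximate Policies

### A. Design

Two controllers are used, a continuous controller $\mathcal K_c$ and a relay controller $\mathcal K_r$. Each first stops the craft and then returns it to the station.

*Braking.* For $0\le t<1$, apply
$$a=-\frac{k}{1-t}\,\nu+b,\qquad k\triangleq1+3\max_\pm\lambda_\pm|e_\pm|.$$
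For $\mathcal K_c$, set $b=0$. For $\mathcal K_r$, set
$$b=3\sum_\pm\lambda_\pm u_\pm\sigma_\pm e_\pm,\qquad \sigma_\pm\in\{-1,1\}.$$
Each bit $\sigma_\pm$ is initialized so that $\sigma_\pm z_\pm\ge0$, and it is reversed whenever $\sigma_\pm z_\pm$ falls to $-1$. The relay thus pushes the craft further into a developing turn.

Since $|b|\le(k-1)|\nu|$, (3) gives
$$\frac{d}{dt}|\nu|\le-\Delta-\frac{|\nu|}{1-t}. \tag{10}$$
Both $|\nu|$ and $|\nu|/(1-t)$ are therefore nonincreasing, and $a$ and $\dot\nu$ are bounded. Between consecutive reversals of a bit, its coordinate $z_\pm$ changes by $2$, so there are finitely many reversals. At $t=1$ the craft is at rest at some pose $\eta_1$, with heading $\psi_1$.

*Return.* A *move* from $\eta'$ to $\eta''$ in time $T$ is the motion
$$\eta(t)=\eta'+\beta(t/T)(\eta''-\eta'),\qquad \beta(\vartheta)=3\vartheta^2-2\vartheta^3.$$
It starts and ends at rest, and full actuation makes it feasible. With $\rho=\|\eta_1\|$, the craft performs four moves:

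1. Translate along the surge axis to the point nearest the station, in time $T_1=(1+\epsilon\rho)^{1/2}$.
2. Turn by $\frac\pi2\min\{1,\rho\}$, in time $1$.
3. Translate to the station, in time $T_1$.
4. Turn to $\psi=0$, in time $T_4=(1+|\psi_1|)^{1/2}$.

It then remains at $\zeta=0$.

The endpoints and durations of the moves are continuous in $\eta_1$. When $b=0$, the braking motion depends continuously on $\zeta_0$ on each interval $[0,t]$ with $t<1$. The bound $|\nu(t)|\le(1-t)|\nu_0|$ extends this to $t=1$. Hence $\mathcal K_c$ is continuous.

### B. Cost Estimates

Let $B=\int_0^{1/2}|\nu|^2dt$.

**Lemma 2.** Both controllers satisfy $I_\infty\le C(\Phi(\eta_0)+B)$.

*Proof.* On $[0,1/2]$, $|a|\le C|\nu|$. On $[1/2,1)$, (10) gives $|\nu|+|a|\le C|\nu(1/2)|\le C\sqrt B$. Therefore $\|\eta(t)\|\le\|\eta_0\|+C\sqrt B$ on $[0,1]$, and $I_1\le C(\|\eta_0\|^2+B)$. By (7), $\Phi(\eta_1)\le C(\Phi(\eta_0)+B)$. It remains to bound the cost of the return by $C\Phi(\eta_1)$.

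Each move is a pure translation or a pure rotation, so its body-frame displacement $\bar\nu$ is constant. Thus $\nu=\beta'\bar\nu/T$ and $a=(\beta''\bar\nu-\beta'^2f(\bar\nu))/T^2$. Since $T\ge1$, the move costs at most
$$C\big(T\max\{\|\eta'\|,\|\eta''\|\}^2+|f(\bar\nu)|^2/T^3\big).$$
All poses visited have norm at most $C\rho$. If $\rho\le1$, every duration is at most $2$ and $|f(\bar\nu)|\le C\rho^2$, so the total is at most $C\rho^2$.

If $\rho>1$, the second move is a right-angle turn and costs at most $C\rho^2$. Both translations are then in pure surge, where $|f(\bar\nu)|\le\epsilon\rho^2$. Since $\epsilon\rho\le T_1^2$, they cost at most $CT_1\rho^2\le C\Phi(\eta_1)$. The last move takes place at $x=y=0$ and costs at most $CT_4^5\le C\Phi(\eta_1)$. ∎

**Lemma 3.** Let $0\le t_0\le1/2$ and $A=|\nu(t_0)|$. Then
$$\int_{t_0}^{1/2}|\nu|^2dt\le\begin{cases}CA\min\{A,1/\epsilon\}&\text{under }\mathcal K_c,\\ CA\log(2+A)&\text{under }\mathcal K_r.\end{cases}$$

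*Proof.* By (3) and (10), $\frac{d}{dt}|\nu|\le-c\epsilon|\nu|^2$. This gives the first bound.

For the second bound, constants $\gamma\in(0,1/4]$ and $S_0\ge2$ are found with the following property. If $S\ge S_0$ and $(1-\gamma)S\le|\nu|\le S$ on an interval $\mathcal I\subset[0,1/2]$, then
$$|\mathcal I|\le C\log S/S. \tag{11}$$
It may be assumed that $|\mathcal I|\ge1/S$. Let $\alpha\in(0,1/4]$ be a constant, to be fixed below.

On $\mathcal I$, $|\dot\nu|\le CS^2$. If $|w|\ge\alpha S$ at some time in $\mathcal I$, then $|w|\ge\alpha S/2$ on a subinterval of length $c\alpha/S$. By (3) and (10), $|\nu|$ then drops by at least $c\alpha^4S$. Choose $\gamma<c\alpha^4$ to exclude this. It follows that $|w|<\alpha S$ and $|u|\ge S/2$ throughout $\mathcal I$.

In particular, $u$ has a constant sign. Use the coordinates and the bit for that sign, and set $\chi=\sigma z-|s|$. Since $\sigma z\ge-1$, one has $\sigma z+3\ge1+|z|$. Between reversals, (4) gives
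$$\begin{aligned}\dot\chi&\ge|u|\big(\lambda(\sigma z+3)+\mu|s|\big)-C|w|-C|w|^2\\&\ge cS(1+|w|)-C(1+\alpha S)|w|.\end{aligned}$$
The constants here do not depend on $\alpha$. For small $\alpha$ and large $S_0$, therefore, $\dot\chi\ge cS(1+|\chi|)$. At a reversal of $\sigma$, $\chi$ jumps upward. Thus $\operatorname{arsinh}\chi$ increases at rate at least $cS$, while $|\chi|\le CS$. This proves (11).

Each such interval contributes at most $CS\log S$ to the integral. Summing over $S=(1-\gamma)^jA\ge S_0$, $j\ge0$, gives at most $CA\log(2+A)$. At the remaining times $|\nu|\le\min\{A,S_0\}$, and they contribute at most $S_0A$. ∎

The next lemma compares either controller with an arbitrary competitor. It shows that thrust has little effect until the competitor has slowed down.

**Lemma 4.** There is a constant $U_1\ge3$ with the following property. Suppose that $U=|\nu_0|\ge U_1$ and that some trajectory from $\zeta_0$ has $I_\infty=E<\infty$. Then, under either controller, there is a time $t_*\le1/2$ such that
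$$\int_0^{t_*}|\nu|^2dt\le4E,\qquad |\nu(t_*)|\le\frac{CE}{\log U}.$$

*Proof.* Let $\bar\nu$ and $\bar a$ belong to the competitor. By (8), $E\ge cU$. By (2), there is a constant $C_1$ such that $|f(\nu)-f(\bar\nu)|\le C_1|\bar\nu||\nu-\bar\nu|$ whenever $|\nu|\le2|\bar\nu|$. Put
$$m=2C_1E/\log U,$$
and let $t_*$ be the first time at which $|\bar\nu|\le m$. If $t_*=0$, the claim is immediate. Otherwise, for large $U$,
$$t_*\le\frac{E}{m^2}\le\frac{C\log^2U}{U}<\frac12,\qquad \int_0^{t_*}|\bar\nu|\le\frac Em,\qquad \int_0^{t_*}|\bar a|\le\frac Em.$$

As long as $t\le t_*$ and $|\nu-\bar\nu|\le m$, one has $|\nu|\le2|\bar\nu|$ and $|a|\le C|\bar\nu|$. Grönwall's inequality then gives
$$|\nu-\bar\nu|\le C\frac Em\exp\left(\frac{C_1E}{m}\right)\le C\sqrt U\log U.$$
Since $m\ge cU/\log U$, the right side is less than $m$ for large $U$. The bound $|\nu-\bar\nu|\le m$ therefore persists up to $t_*$. Hence $|\nu|\le2|\bar\nu|$ on $[0,t_*]$ and $|\nu(t_*)|\le2m$. ∎

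## V. Performance Analysis

**Theorem 1.** Under Assumptions 1 and 2,
$$J_{\mathcal K_r}(\zeta_0)\le CV(\zeta_0)\quad\text{for all }\zeta_0\in\mathbb R^6,$$
$$J_{\mathcal K_c}(\zeta_0)\le C\frac{\Lambda}{\log\Lambda}V(\zeta_0)\quad\text{for }0<\|\zeta_0\|\le L.$$

*Proof.* Let $E$ be the cost $I_\infty$ of any trajectory from $\zeta_0$ with finite cost, and let $U=|\nu_0|$. By (8) and Lemma 2, both controllers have cost at most $C(E+B)$. If $U<U_1$, then $B\le U^2\le CE$ by (8).

If $U\ge U_1$, apply Lemma 4, and then Lemma 3 with $t_0=t_*$ and $A\le\min\{U,CE/\log U\}$. Under $\mathcal K_r$, this gives $B\le CE$. Under $\mathcal K_c$, it gives
$$B\le4E+CE\,\frac{\Lambda'}{\log U},\qquad \Lambda'\triangleq\min\{U,1/\epsilon\}.$$
Since $3\le\Lambda'\le C\Lambda$ and $\Lambda'\le U$,
$$\frac{\Lambda'}{\log U}\le\frac{\Lambda'}{\log\Lambda'}\le C\frac{\Lambda}{\log\Lambda}.$$
Taking the infimum over $E$ and using (5) completes the proof. ∎

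The lower bound uses a segment of initial states at which the craft passes the station on a nearly straight course:
$$\Sigma_U\triangleq\big\{\zeta:\ \eta=0,\ \ \nu=Ue_1+qe_+,\ \ |q|\le\sqrt U\big\}.$$

The Filippov case uses the following standard facts [15, §7], [16, §7]. Consider a differential inclusion on a Euclidean space whose right side is upper semicontinuous with nonempty compact convex values. If no solution from a given compact set escapes on $[0,T]$, then the solutions from that set form a compact subset of $C([0,T])$. The solutions from any one of its points form a nonempty connected subset.

**Theorem 2.** Under Assumptions 1 and 2, there are constants $c_0,U_0>0$ such that the following hold whenever $U\ge U_0$ and $\epsilon U\le1$.

(i) On $\Sigma_U$, $V\le J_{\mathcal K_r}\le CU\log U$.

(ii) Every continuous controller generates a trajectory from $\Sigma_U$ with $J_1\ge c_0U^2$. So does every Filippov controller that has no finite escape from $\Sigma_U$.

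*Proof.* Part (i) follows from Lemmas 2 and 3 with $\eta_0=0$ and $t_0=0$.

For part (ii), write $z=z_+$ and $s=s_+$. Let $T\le1/40$ be a constant, to be fixed below. Call a trajectory from $\Sigma_U$ *cheap* if $I_T\le TU^2/5$. By (5), it suffices to find a trajectory of the controller that is not cheap.

Every trajectory from $\Sigma_U$ starts in the open set of velocities
$$\Omega\triangleq\big\{U/2<u<2U,\ \ |z|<2\sqrt U,\ \ |s|<2\sqrt U\big\}.$$
In $\Omega$, $|w|^2\le CU$. With $n=U+|a|$, (4) and Young's inequality give
$$\frac{d}{dt}z^2\ge cUz^2-\frac{C_2n^2}{U},\qquad \frac{d}{dt}s^2\le-cUs^2+\frac{C_2n^2}{U}, \tag{12}$$
where $C_2$ does not depend on $T$. A cheap trajectory satisfies $\int_0^Tn^2\le3TU^2$. Fix $T$ so that $3C_2T\le1/8$.

Up to the earlier of $T$ and the first exit from $\Omega$, integration of (12) shows that a cheap trajectory has three properties:

- $s^2\le U/8$;
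- $z^2$ decreases by at most $U/8$ over any time interval;
- $cU\int(z^2+s^2)\,dt\le5U$, and hence $\int|w|^2dt\le C$.

Also $\int_0^T|a|\le TU$. The last line of (4) and $\epsilon U\le1$ then give
$$|u-U|\le C+4\epsilon U^2T+TU\le C+5TU\le U/4$$
for large $U$. A cheap trajectory can therefore leave $\Omega$ before time $T$ only through $|z|=2\sqrt U$. It must do so, since otherwise $I_T\ge TU^2/4$.

Let $\mathcal O_\pm$ be the set of curves in $C([0,T];\mathbb R^6)$ for which there is a time $t\le T$ such that
$$\nu([0,t])\subset\Omega\quad\text{and}\quad\pm z(t)>\sqrt U/2.$$
Both sets are open, and every cheap trajectory belongs to at least one of them. It cannot belong to both, because $z^2$ would then fall from above $U/4$ to zero before the first exit from $\Omega$. A trajectory from the endpoint $q=\pm\sqrt U$ belongs to $\mathcal O_\pm$, with $t=0$.

Suppose that all trajectories of the controller from $\Sigma_U$ are cheap. If the controller is continuous, the preimages of $\mathcal O_+$ and $\mathcal O_-$ split the segment $\Sigma_U$ into two disjoint, nonempty, relatively open sets. This is impossible.

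For a Filippov controller, the same sets split the compact set of solutions from $\Sigma_U$ into two disjoint relatively open parts, each of which is therefore compact. By connectedness, all solutions from one initial state lie in the same part. The initial states of the two parts then split $\Sigma_U$ into two disjoint nonempty compact sets, which is again impossible. ∎

**Theorem 3.** Under Assumptions 1 and 2, for all $3\le L\le\infty$,
$$c\,\frac{\Lambda}{\log\Lambda}\le\Pi(L)\le C\,\frac{\Lambda}{\log\Lambda},\qquad \Lambda=\min\{L,1/\epsilon\}.$$
The lower bound also holds when the infimum is taken over Filippov controllers. In particular, if $\epsilon=0$, every controller in either class has $\sup_{\zeta_0\ne0}J_{\mathcal K}(\zeta_0)/V(\zeta_0)=\infty$.

*Proof.* The upper bound is Theorem 1. Increase $U_0$ so that $\|\zeta\|\le2U$ on $\Sigma_U$ for all $U\ge U_0$. If $2U_0\le\Lambda<\infty$, Theorem 2 with $U=\Lambda/2$ gives the lower bound. If $\Lambda=\infty$, let $U\to\infty$. If $\Lambda<2U_0$, the bound follows from $J_{\mathcal K}\ge V$ after decreasing $c$. ∎

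*Remark 2.* The controller $\mathcal K_r$ belongs to neither class, because its bits are discrete states that jump. Theorem 3 shows that replacing the hysteresis by a memoryless sign function would lose the constant-factor guarantee over all Filippov solutions.

## VI. Consequences for Adaptive Dynamic Programming

Write (1) as $\dot\zeta=F(\zeta)+g\tau$. For a continuously differentiable critic $\hat V$, the greedy policy is $\hat\tau=-\frac12R^{-1}g^T\nabla\hat V^T$, and the Bellman error is
$$\delta(\zeta)=\min_\tau\big\{\ell(\zeta,\tau)+\nabla\hat V(\zeta)\,(F(\zeta)+g\tau)\big\}.$$
This is the Bellman error of [3] when the model is exact and the actor and critic weights agree. The zero critic has $\delta=\zeta^TQ\zeta$.

**Corollary 1.** Under Assumptions 1 and 2, there is a constant $\Lambda_0$ such that the following hold on $\mathcal B=\{\|\zeta\|\le\Lambda\}$ whenever $\Lambda_0\le\Lambda<\infty$.

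(a) Every $\hat V\in C^1(\mathcal B)$ with $\hat V\ge0$ and $\hat V(0)=0$ satisfies
$$\sup_{\zeta\in\mathcal B\setminus\{0\}}\frac{|\delta(\zeta)|}{\zeta^TQ\zeta}\ge1-C\,\frac{\log\Lambda}{\Lambda}.$$

(b) The value function is locally Lipschitz, so the HJB policy $\tau^*=-\frac12R^{-1}g^T\nabla V^T$ is defined almost everywhere. Every continuous policy $\kappa:\mathcal B\to\mathbb R^3$ satisfies
$$\operatorname*{ess\,sup}_{\mathcal B}\|\kappa-\tau^*\|\ge c\Lambda.$$
In particular, $V\notin C^1(\mathcal B)$.

*Proof.* Let $U=c_1\Lambda$. By (6), the constant $c_1\le1/2$ can be chosen so that every trajectory from $\Sigma_U$ satisfies $\|\zeta(t)\|\le\Lambda/2$ as long as $J_t\le c_0U^2$.

A continuous policy on $\mathcal B$ extends to a bounded continuous policy on $\mathbb R^6$, which is a Filippov controller without finite escape. By Theorem 2, it has a trajectory from some $\zeta_0\in\Sigma_U$ and a time $t_1\le1$ such that
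$$J_{t_1}=c_0U^2,\qquad \|\zeta(t)\|\le\Lambda/2\quad\text{on }[0,t_1]. \tag{13}$$

(a) Suppose that $|\delta|\le\theta\,\zeta^TQ\zeta$ on $\mathcal B$ with $\theta<1$. Apply (13) to the greedy policy. Along its trajectory, $\frac{d}{dt}\hat V=\delta-\ell\le-(1-\theta)\ell$. Since $\hat V\ge0$,
$$\hat V(\zeta_0)\ge(1-\theta)c_0U^2.$$
The trajectory of $\mathcal K_r$ from the same state costs at most $CU\log U$, which is less than $c_0U^2$ for large $\Lambda_0$. It therefore stays in $\mathcal B$, and it ends at the origin. Along it, $\frac{d}{dt}\hat V\ge\delta-\ell\ge-2\ell$, so $\hat V(\zeta_0)\le CU\log U$. Hence $1-\theta\le C\log U/U$.

(b) In this paragraph and the next, the $O(\cdot)$ terms may depend on a fixed bounded set of initial states. Let $\zeta'$ and $\zeta''$ lie in that set, and take a trajectory from $\zeta'$ whose cost is within any given tolerance, at most $1$, of $V(\zeta')$. Its cost and states are uniformly bounded by Lemma 2 and (6). On $[0,1]$, add to $\eta$ the cubic polynomial that changes the initial state to $\zeta''$ and vanishes together with its derivative at $t=1$. The input equals $MJ_E(\eta)^{-1}\ddot\eta$ plus a locally Lipschitz function of $(\eta,\dot\eta)$, so it changes by $O(\|\zeta''-\zeta'\|)$ in $L^2$. The cost changes by the same order. Thus $V$ is locally Lipschitz.

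Let $V$ be differentiable at $\zeta'$. For small $t$, choose a trajectory from $\zeta'$ with $J_t+V(\zeta(t))\le V(\zeta')+t^2$. On $[0,t]$, $\|\zeta-\zeta'\|=O(t+\sqrt{tJ_t})$. The Lipschitz property then gives $J_t=O(t)$, and so $\|\zeta-\zeta'\|=O(t)$. Expanding $V$ at $\zeta'$, dividing by $t$, and letting $t\to0$ yields
$$\min_\tau\big\{\ell(\zeta',\tau)+\nabla V(\zeta')(F(\zeta')+g\tau)\big\}\le0.$$

Let $e$ be the essential supremum in (b). Completing the square gives
$$\ell(\zeta,\kappa)+\nabla V\,(F+g\kappa)\le Ce^2\quad\text{almost everywhere in }\mathcal B.$$
Since $\kappa$ is continuous, mollifications of $V$ satisfy this inequality on $\{\|\zeta\|\le\Lambda/2\}$ up to an error that tends to zero uniformly. Integrating along the trajectory in (13) and passing to the limit gives
$$c_0U^2\le V(\zeta_0)+Ce^2\le CU\log U+Ce^2.$$
Hence $e\ge cU$ for large $\Lambda_0$. If $V$ were in $C^1(\mathcal B)$, the choice $\kappa=\tau^*$ would give $e=0$. ∎

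*Remark 3.* The theorem in [3] presupposes a continuously differentiable value function, so Corollary 1 does not contradict it. The corollary shows that this hypothesis fails for the craft considered here once $\Lambda$ is large. It also shows that no choice of basis functions or gains makes the policy error small throughout the operating domain.

## VII. Conclusion

For a planar craft with cross-flow drag that is directionally unstable ahead and astern, the price of continuous control is of order $\Lambda/\log\Lambda$. On the whole state space it is of order $1/(\epsilon\log(1/\epsilon))$, and it is infinite when the surge drag is linear. A larger network cannot close this gap, whereas two bits of hysteresis close it up to a constant factor.

The bounds concern the worst initial state and do not rule out good average performance. The constants have not been evaluated for a particular vehicle. The matching continuous controller uses a clock and a stored pose. Whether a memoryless continuous policy attains the same order is left open, as is the six degree-of-freedom problem.

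## Appendix: Extension to a Fixed Operating Domain

The lower bound also applies at bounded speeds when thrust is expensive and linear damping is weak. For $\omega\ge3$, set $\tilde t=\omega t$, $\tilde\nu=\nu/\omega$, and $\tilde\tau=\tau/\omega^2$. These variables satisfy (1) with $D$ replaced by $D/\omega$. The cost with identity weights becomes
$$\frac1\omega\int_0^\infty\big(\|\eta\|^2+\omega^2\|\tilde\nu\|^2+\omega^4\|\tilde\tau\|^2\big)\,d\tilde t.$$
The change of variables preserves cost ratios and both controller classes. For $U_0\le U\le\omega/2$, it maps $\Sigma_U$ into the unit ball.

Consider, then, the craft with linear damping $D/\omega$ and weights $Q=\mathrm{diag}(I,\omega^2I)$ and $R=\omega^4I$. By Theorem 2, every continuous or Filippov controller has a worst-case cost ratio of at least $c\Lambda/\log\Lambda$ on the unit ball, where now $\Lambda=\min\{\omega,1/\epsilon\}$ and $c$ does not depend on $\omega$.

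## References

[1] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[2] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, 2016.

[3] P. Walters, R. Kamalapurkar, F. Voight, E. M. Schwartz, and W. E. Dixon, "Online approximate optimal station keeping of a marine craft in the presence of a current," arXiv:1710.10511, 2017.

[4] H. Han and H. Yang, "On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up," *Proc. Mach. Learn. Res.*, vol. 242, pp. 654–666, 2024.

[5] K. Kunisch and D. Vásquez-Varas, "Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," *J. Differential Equations*, vol. 411, pp. 438–477, 2024.

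[6] L. Rosier and E. D. Sontag, "Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control," arXiv:math/9912007, 1999.

[7] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[9] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.*, vol. 32, 1994.

[10] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847, 2026.

[11] C. Prieur and E. Trélat, "Robust optimal stabilization of the Brockett integrator via a hybrid feedback," *Math. Control Signals Syst.*, vol. 17, 2005.

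[12] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] T. Ważewski, "Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires," *Ann. Soc. Polon. Math.*, vol. 20, 1947.

[14] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. Wiley, 2011.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] K. Deimling, *Multivalued Differential Equations*. De Gruyter, 1992.
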